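# An elementary proof of the error bound for a distributed voltage stability margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the voltage stability index VSI of Aolaritei, Bolognani and Dörfler for radial networks, and its diagonal approximation VSIA. Their main theorem states that $0\le \mathrm{VSIA}-\mathrm{VSI}\le-\rho\ln(1-\rho)$, where $\rho$ is the spectral radius of the Jacobi iteration matrix of the reduced power flow Jacobian. We give a short, self-contained proof based on one positive vector and the power series of the logarithm. As in the original proof, line resistances and reactances are nonnegative, and the operating point is connected to the flat solution through nonsingular solutions with nonnegative line flows. Under the same hypotheses we improve the upper bound to the best possible one in terms of $\rho$ alone, $-\frac12\ln(1-\rho^2)$. An example shows that it is not enough to impose the sign condition at the operating point only.

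## 1. Introduction

A distribution feeder can deliver only a limited amount of power, and its power flow Jacobian becomes singular at that limit. The determinant of the Jacobian is therefore a natural measure of the distance from voltage collapse. Working in the branch flow model (Baran and Wu, 1989; Farivar and Low, 2013), Aolaritei et al. (2016) reduced the Jacobian to an $n\times n$ matrix and approximated its determinant by the product of the diagonal entries, which can be computed from local measurements. Their main theorem bounds the resulting error on both sides.

Their proof obtains the lower bound from the theory of $\omega$- and $\tau$-matrices (Engel and Schneider, 1976; Mehrmann, 1984). It deduces that the diagonal is positive, shows $\rho<1$ by the Perron–Frobenius theorem and continuity of eigenvalues, and takes the upper bound from Ipsen and Lee (2011). The journal version (Aolaritei et al., 2018, Theorem 2) relaxes the hypothesis from positive demands to nonnegative line flows, with essentially the same tools.

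More recently, Dai (2026, Proposition 3.8) gave a concise proof, again by Perron–Frobenius theory, that the reduced Jacobian is a nonsingular M-matrix. Dai also pointed out that the earlier arguments need the sign hypothesis along a whole path from the flat solution.

We start instead from the solution $w$ of $Mw=\mathbf 1$, where $M$ is the reduced Jacobian. A single row of this system shows that the smallest entry of $w$ can never be zero, so $w$ stays positive. This gives at once a positive diagonal and $\rho<1$, before any determinant has been estimated. Both bounds can then be read from one series with nonnegative terms.

The ingredients are classical. Positive vectors are a standard certificate for M-matrices (Fiedler and Pták, 1962; Berman and Plemmons, 1994, Chapter 6) and a standard way to bound a spectral radius (Collatz, 1942). The series and its upper estimate are those of Ipsen and Lee (2011). Aolaritei et al. (2016) also record the series and the sign of its terms, but they derive its convergence from the lower bound, so it cannot serve them as a proof of that bound. Our contribution is the direct route to convergence, which makes all the matrix theorems cited above unnecessary.

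Section 2 sets up the model, and Section 3 introduces the stability region and the reduced Jacobian. Section 4 proves the theorem and its sharpening. Section 5, which the proof does not use, gives two examples and a comparison with the earlier arguments.

## 2. Power distribution network model

The network is a tree on the buses $0,1,\dots,n$, rooted at the slack bus $0$. Line $j\in\{1,\dots,n\}$ runs from the parent $\pi(j)$ to bus $j$. It has resistance $r_j\ge0$, reactance $x_j\ge0$, squared current magnitude $\ell_j\ge0$, and sending-end power $\bar p_j+\mathbf j\bar q_j$. Bus $j$ has demand $p_j+\mathbf jq_j$ and squared voltage magnitude $v_j$, and $v_0=1$.

All vectors are indexed by $1,\dots,n$, and inequalities are entrywise. We write $[y]$ for the diagonal matrix with diagonal $y$, $\mathbf 1$ for the all-ones vector, and $v_\pi$ for the vector with entries $v_{\pi(j)}$.

Let $C$ be the $n\times n$ matrix with $C_{ij}=1$ if $i=\pi(j)$, and $C_{ij}=0$ otherwise. Then $v_\pi-C^Tv$ is a constant vector. Since the network is a tree, $C^n=0$, and so

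$$
S:=(I-C)^{-1}=I+C+\dots+C^{n-1}\ge I .
$$

### 2.1 Relaxed branch flow model

In this notation the model reads

$$
\begin{aligned}
(I-C)\bar p&=p+[r]\ell,\\
(I-C)\bar q&=q+[x]\ell,\\
v-v_\pi&=-2[r]\bar p-2[x]\bar q+([r]^2+[x]^2)\ell,\\
[v_\pi]\ell&=[\bar p]\bar p+[\bar q]\bar q .
\end{aligned}
\tag{1}
$$

The demands $(p,q)$ are parameters and $u=(\bar p,\bar q,\ell,v)$ is the state. Aolaritei et al. (2016) include two more equations, which define the slack powers $p_0,q_0$. These two variables occur nowhere else, so omitting them and their equations changes the Jacobian determinant at most by a sign.

## 3. Characterization of voltage stability

### 3.1 Jacobian and stability region

Let $\varphi_u$ be the Jacobian of (1) with respect to $u$. The *flat solution* has $v=\mathbf 1$ and all powers and currents equal to zero.

**Assumption.** The line flows are nonnegative: $\bar p\ge0$ and $\bar q\ge0$.

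Nonnegative demands imply this, because $\bar p=S(p+[r]\ell)$ and $\bar q=S(q+[x]\ell)$. The hypotheses of the 2016 and 2018 versions of the theorem are thus both covered.

**Definition** (Voltage stability region). Consider the solutions $(u,p,q)$ of (1) that satisfy the Assumption and $\det\varphi_u\ne0$. The region $\mathcal R$ is the connected component of this set that contains the flat solution.

The Assumption is therefore in force throughout the region, which is how the original proofs use it. Section 5.2 shows that the theorem has to be read in this way.

### 3.2 Reduced power flow Jacobian

Put $K=[r](2S-I)[r]+[x](2S-I)[x]$. The *reduced power flow Jacobian* is

$$
M=[v_\pi]-2[\bar p]S[r]-2[\bar q]S[x]-[\ell]C^TS^TK. \tag{2}
$$

This is the matrix $\varphi_u'$ of Aolaritei et al. (2016), in whose notation $A_2^o=C$, $A_2^{-1}=-S$ and $A^{oT}v=v_\pi$. It is continuous in the state and equals $I$ at the flat solution.

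**Lemma 1.** *At every point of $\mathcal R$, the matrix $M$ is nonsingular and its off-diagonal entries are nonpositive.*

*Proof.* Since $S\ge I$, we have $K\ge0$. The three matrices subtracted in (2) are thus nonnegative, which gives the signs.

Suppose that $My=0$, and set

$$
(d\bar p,\,d\bar q,\,d\ell,\,dv)=(S[r]y,\;S[x]y,\;y,\;-S^TKy).
$$

This vector satisfies the linearizations of the first two equations of (1). In the linearized third equation, both sides equal $-Ky$. The linearized fourth equation is

$$
[v_\pi]\,d\ell+[\ell]C^Tdv-2[\bar p]\,d\bar p-2[\bar q]\,d\bar q=0,
$$

and its left side is $My$. The vector therefore lies in the kernel of $\varphi_u$, so $y=0$. $\square$

## 4. Voltage stability analysis

### 4.1 A preliminary on matrices

Let $D$ be the diagonal part of $M$. When $D$ is invertible, let

$$
B=I-D^{-1}M,
$$

and let $\rho$ be the spectral radius of $B$. Since $-B=D^{-1}(M-D)$, this is the quantity $\rho$ of the original theorem.

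**Lemma 2.** *At every point of $\mathcal R$, the diagonal entries of $M$ are positive, $B\ge0$, and $\rho<1$.*

*Proof.* By Lemma 1, the vector $w=M^{-1}\mathbf 1$ is defined and continuous on $\mathcal R$, and row $j$ of $Mw=\mathbf 1$ reads

$$
M_{jj}w_j=1+\sum_{k\ne j}|M_{jk}|\,w_k. \tag{3}
$$

If the smallest entry of $w$ were $w_j=0$, then (3) would give $0\ge1$. So the continuous function $\min_jw_j$ has no zero on the connected set $\mathcal R$. It equals $1$ at the flat solution, hence $w>0$ on $\mathcal R$.

Now (3) gives $M_{jj}>0$. Consequently $B\ge0$, and $(Bw)_j=w_j-1/M_{jj}<w_j$ for every $j$. Given an eigenvalue $\lambda$ of $B$, scale an eigenvector $y$ so that $|y_k|\le w_k$ for all $k$, with equality at some index $j$. Then

$$
|\lambda|\,w_j=|(By)_j|\le(Bw)_j<w_j,
$$

so $|\lambda|<1$. $\square$

### 4.2 Voltage stability index and approximation error

The index and its approximation are

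$$
\mathrm{VSI}=\frac{\ln\det M}{n},\qquad \mathrm{VSIA}=\frac{\ln\det D}{n}.
$$

We can now prove the main result.

**Theorem 3** (Aolaritei et al., 2016, 2018). *For a radial network with $r,x\ge0$, at every point of $\mathcal R$ both indices are well defined, $\rho<1$, and*

$$
\mathrm{VSI}\le\mathrm{VSIA}\le\mathrm{VSI}-\rho\ln(1-\rho). \tag{4}
$$

*Proof.* By Lemma 2, $\det D>0$ and the eigenvalues $\lambda_1,\dots,\lambda_n$ of $B$ lie in the open unit disc. There $1-\lambda=\exp(-\sum_{k\ge1}\lambda^k/k)$, so

$$
\frac{\det M}{\det D}=\prod_{i=1}^n(1-\lambda_i)=\exp\Big(-\sum_{k\ge1}\frac{\operatorname{Trace}(B^k)}{k}\Big). \tag{5}
$$

The exponent is real, hence $\det M>0$. The diagonal of $B$ is zero, so the term $k=1$ vanishes. Moreover $0\le\operatorname{Trace}(B^k)\le n\rho^k$, because $B\ge0$ and $|\lambda_i|\le\rho$. Therefore

$$
0\le\mathrm{VSIA}-\mathrm{VSI}\le\sum_{k\ge2}\frac{\rho^k}{k}\le\sum_{k\ge2}\frac{\rho^k}{k-1}=-\rho\ln(1-\rho). \qquad\square
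$$

### 4.3 A sharp bound

The proof of the main theorem is complete. The standard comparison of a concave function with its chord improves the upper bound by a factor of at least two.

**Proposition 4.** *Under the hypotheses of Theorem 3,*

$$
\mathrm{VSIA}-\mathrm{VSI}\le-\tfrac12\ln(1-\rho^2)\le-\tfrac12\,\rho\ln(1-\rho). \tag{6}
$$

*Proof.* The case $\rho=0$ follows from (4). For $\rho>0$ and $|t|\le\rho$, concavity gives

$$
\ln(1-t)\ge\frac12\ln(1-\rho^2)+\frac{t}{2\rho}\ln\frac{1-\rho}{1+\rho},
$$

since the two sides agree at $t=\pm\rho$. Apply this to the numbers $t_i=\operatorname{Re}\lambda_i$, whose sum is $\operatorname{Trace}(B)=0$. By (5),

$$
\ln\frac{\det M}{\det D}=\sum_i\ln|1-\lambda_i|\ge\sum_i\ln(1-t_i)\ge\frac n2\ln(1-\rho^2).
$$

The second inequality in (6) follows from $\rho^{2k}/k\le\rho^{k+1}/k$ for $k\ge1$. $\square$

For related sharp determinant bounds, stated in terms of the size of the entries rather than $\rho$, see Brent et al. (2015).

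## 5. Examples and comparison

Both examples come from the feeder $0\to1\to2\to3$ with $r=(\frac12,\frac12,0)$ and $x=(0,0,1)$. For real $a<1$ and real $b$, put $c=a^2+b^2$ and

$$
\begin{gathered}
v_1=1-a+\tfrac c4,\qquad v_2=(1-a)^2+b^2,\qquad v_3=(1-a)^2v_2,\\
\bar p=(a,\;a-\tfrac c2,\;0),\qquad \bar q=(b,\;b,\;av_2),\qquad \ell=(c,\;c,\;a^2v_2).
\end{gathered}
$$

All voltages are positive. Substitution shows that this state solves (1) with demands

$$
p=(0,\;a-c,\;0),\qquad q=(0,\;b-av_2,\;a(1-a)v_2).
$$

It is the flat solution when $a=b=0$. Formula (2) gives

$$
M=\begin{bmatrix}
1-a&-a&-2b\\
-c/4&v_1-a&-2b\\
-a^2v_2/4&-3a^2v_2/4&(1-2a)v_2
\end{bmatrix}. \tag{7}
$$

The second row minus the first is $v_1(-1,1,0)$, from which

$$
\det M=v_1v_2\big((1-2a)^2-2a^2b\big). \tag{8}
$$

We will also use that $\varphi_u$ is nonsingular whenever $M$ is, on any network and whatever the signs of the flows. Indeed, the first three linearized equations force a kernel vector of $\varphi_u$ to have the form used in Lemma 1, and the fourth then says $My=0$.

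### 5.1 Tightness of the bound

Remove bus 3 and its line, and take $b=0$ and $0\le a<\frac12$. The only demand is $p_2=a-a^2\ge0$. The reduced Jacobian is the leading $2\times2$ block of (7), with determinant $v_1(1-2a)>0$, so these solutions lie in $\mathcal R$. The matrix $B$ has eigenvalues $\pm\rho$, and hence

$$
1-\rho^2=\frac{\det M}{\det D}=\frac{v_1(1-2a)}{(1-a)(v_1-a)}.
$$

The first inequality in (6) is thus an equality. The right side above is $1$ at $a=0$ and tends to $0$ as $a\to\frac12$, so $\rho$ takes every value in $[0,1)$. No smaller function of $\rho$ alone can therefore bound the error on all networks.

Aolaritei et al. (2016) conjectured the bound $-\frac1n\rho\ln(1-\rho)$, having observed in simulations that usually just one eigenvalue has modulus close to $\rho$. Some restriction of this kind is necessary. Attach $m$ copies of the two-line feeder to bus $0$, all with the same $a\in(0,\frac12)$. Then $M$ is block diagonal, so $\rho>0$ and $\mathrm{VSIA}-\mathrm{VSI}>0$ do not depend on $m$. Since $n=2m$, the conjectured bound fails for large $m$.

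### 5.2 Role of the sign assumption

In the three-line feeder, move $(a,b)$ along the two segments

$$
(0,0)\to(0.9,\,-0.1)\to(0.9,\,0.1).
$$

On the first segment $b<0$ whenever $a>0$, so (8) is positive. On the second, the last factor in (8) is at least $0.64-0.162>0$. The Jacobian is thus nonsingular along the entire path.

At the end point the demands are $p=(0,\,0.08,\,0)$ and $q=(0,\,0.082,\,0.0018)$, all nonnegative. However, the diagonal of $M$ is $(0.1,\,-0.595,\,-0.016)$, and

$$
0<\det D=0.000952<0.0029158=\det M.
$$

Hence $\mathrm{VSIA}<\mathrm{VSI}$. By the implicit function theorem, the path can be extended slightly so that all demands become strictly positive while this inequality persists. So (4) would be false if the sign condition were required only at the operating point, with reverse flows allowed on the way there.

### 5.3 Comparison of the proofs

The table lists what each step requires.

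| Step | Aolaritei et al. (2016) | This paper |
|---|---|---|
| $M$ nonsingular | Two Schur complements | One kernel vector |
| $M_{jj}>0$ | The lower bound and continuity | Equation (3) and connectedness |
| $\rho<1$ | Perron–Frobenius and continuity of eigenvalues | $Bw<w$ |
| Lower bound | Mehrmann's theorem, continuation of the least real eigenvalue, and the Engel–Schneider inequality | Series (5) |
| Upper bound | Ipsen–Lee theorem | The same series |

The 2018 proof also uses Perron–Frobenius theory and the Ipsen–Lee theorem. It reaches the lower bound through a characterization of M-matrices, their inclusion among the $\tau$-matrices, and the Hadamard–Fischer inequality for that class.

Proposition 3.8 of Dai (2026) uses Perron–Frobenius theory, continuity of the spectral radius, and a characterization of M-matrices. It works with $I-[v]^{-1}M$, so a proof of (4) based on it must still pass to $B$ and establish the two estimates. Lemma 2 treats $B$ directly and needs none of those three results.

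## 6. Conclusions

On the stability region with nonnegative line flows, the error bound for the approximate index follows from the positivity of $M^{-1}\mathbf 1$ and one power series. The optimal bound in terms of $\rho$ alone is $-\frac12\ln(1-\rho^2)$.

The flows enter the proof only through the signs of the off-diagonal entries of $M$. Theorem 3 and Proposition 4 therefore hold on any connected set of nonsingular solutions that contains the flat solution and on which those entries are nonpositive. This includes the limited reverse flows of Dai (2026, Assumption 3.6), provided that condition holds throughout the set.

## References

Aolaritei, L., Bolognani, S., and Dörfler, F. (2016). A distributed voltage stability margin for power distribution networks. arXiv:1612.00207.

Aolaritei, L., Bolognani, S., and Dörfler, F. (2018). Hierarchical and distributed monitoring of voltage stability in distribution networks. *IEEE Transactions on Power Systems*, 33(6), 6705–6714. arXiv:1710.10544.

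Baran, M.E. and Wu, F.F. (1989). Optimal sizing of capacitors placed on a radial distribution system. *IEEE Transactions on Power Delivery*, 4(1), 735–743.

Berman, A. and Plemmons, R.J. (1994). *Nonnegative Matrices in the Mathematical Sciences*. SIAM.

Brent, R.P., Osborn, J.H., and Smith, W.D. (2015). Note on best possible bounds for determinants of matrices close to the identity matrix. *Linear Algebra and its Applications*, 466, 21–26.

Collatz, L. (1942). Einschließungssatz für die charakteristischen Zahlen von Matrizen. *Mathematische Zeitschrift*, 48, 221–226.

Dai, X. (2026). DistFlow and its conic relaxation: Regularity, monotonicity, and hybrid exactness via graph decomposition. arXiv:2610.41220.

Engel, G.M. and Schneider, H. (1976). The Hadamard–Fischer inequality for a class of matrices defined by eigenvalue monotonicity. *Linear and Multilinear Algebra*, 4, 155–176.

Farivar, M. and Low, S.H. (2013). Branch flow model: Relaxations and convexification, Part I. *IEEE Transactions on Power Systems*, 28(3), 2554–2564.

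Fiedler, M. and Pták, V. (1962). On matrices with non-positive off-diagonal elements and positive principal minors. *Czechoslovak Mathematical Journal*, 12, 382–400.

Ipsen, I.C.F. and Lee, D.J. (2011). Determinant approximations. arXiv:1105.0437.

Mehrmann, V. (1984). On classes of matrices containing M-matrices and Hermitian positive semidefinite matrices. *Linear Algebra and its Applications*, 58, 217–234.
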